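\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,enumerate,booktabs,parskip,geometry}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\restr}{\upharpoonright}
\newcommand{\de}{\downarrow}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ml}{Martin-L\"{o}f }

\title{Learning every randomized algorithm in the limit with a low oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Barmpalias and Stephan showed that the oracles which identify all computable measures in the limit are exactly the high ones. Our main result is that a low oracle suffices for learning in the statistical sense, even when the source is an arbitrary randomized algorithm. From a single run, the learner writes oracle-free programs whose distributions for the entire future of the run converge almost surely to the true one in total variation. For computable measures, the hypotheses can be taken to be eventually total, with bounded randomness deficiency. We also determine the cost of asking for more. Bounded deficiency on every \ml random real requires a high oracle. For partial computable forecasting systems it requires the halting problem, while almost sure explanatory learning is possible exactly with the almost everywhere dominating oracles.
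\end{abstract}

\section{Introduction}\label{intro}
We ask how much computational power is needed in order to solve the following form of the problem of statistical inference:
\begin{equation}\label{problem}
\parbox{12cm}{An unknown randomized algorithm prints an infinite sequence of bits. After reading a sufficiently long initial segment of a single run, write a program which is an accurate model for all of the remaining run.}
\end{equation}
Vit\'anyi and Chater \cite{VC} formalized such problems in the style of Gold \cite{Gold}. In their setting the source is a computable measure, and on each \ml random real the learner has to converge to an index of a computable measure for which this real is random. No computable learner can do this for all computable measures, by Bienvenu, Figueira, Monin and Shen \cite{BFMS}. Barmpalias and Stephan \cite{BS} (see also \cite{BFS}) proved that an oracle $A$ can do it if and only if $A$ is high, that is, $A'\geq_T\emptyset''$. The same condition governs the explanatory learning of computable functions, by Adleman and Blum \cite{AB}.

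This formalization adds two demands to Problem \eqref{problem}: the learner has to settle on one program, and it has to succeed on every random real. It also restricts the sources, since an algorithm which gets stuck with positive probability need not define a computable measure. We show that each of the two demands forces highness. If both are dropped then a low oracle is enough, and the restriction on the sources can be dropped too.

We work with two kinds of sources. The first is an arbitrary randomized algorithm. The second also announces the probability of each bit before printing it, like the forecasting systems of Dawid \cite{Dawid}. Let $\lambda$ be the uniform measure on $2^\omega$.

\begin{defi}[Samplers and forecasters]
A \emph{sampler} is a machine $\Phi$ which reads a sequence $Y$ of fair coin tosses and prints a finite or infinite binary sequence $\Phi(Y)$. Its \emph{semimeasure} is $P(\sigma)=\lambda\{Y\mid\sigma\preceq\Phi(Y)\}$, and the law of its infinite outputs is the measure $\bar P(E)=\lambda\{Y\mid\Phi(Y)\in E\}$ on $2^\omega$.

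A \emph{forecaster} is a partial computable function $\mu:2^{<\omega}\to\mathbb{Q}\cap[0,1]$ with value 1 on the empty string, such that if one of $\mu(\sigma0),\mu(\sigma1)$ is defined, then all terms of the equation $\mu(\sigma)=\mu(\sigma0)+\mu(\sigma1)$ are defined and the equation holds.
\end{defi}

If its undefined values are read as 0, a forecaster $\mu$ is the semimeasure of a sampler, so $\bar\mu$ makes sense. The total forecasters are the computable measures with exact rational values. Fix standard lists $(P_e)$ of the semimeasures of samplers and $(\mu_e)$ of forecasters, and let $M$ be the semimeasure of a universal sampler $U$. With logarithms in base 2, the \emph{deficiency} of a real $X$ with respect to $\mu$ is
\[
\dd(X\mid\mu)=\sup_n\ \log\frac{M(X\restr_n)}{\mu(X\restr_n)},
\]
which is infinite if some $\mu(X\restr_n)$ is zero or undefined. We call $X$ \emph{$\mu$-random} if the deficiency is finite. For computable measures this is \ml randomness. We write $\mu(\tau\mid\sigma)=\mu(\tau)/\mu(\sigma)$ when $\sigma\preceq\tau$, we write $\kappa(\cdot\mid\sigma)$ for a finite measure $\kappa$ conditioned on the cylinder $[\sigma]$, and $\|\cdot\|$ is the total variation norm.

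\begin{defi}[Success of learners]
A \emph{learner} is a function $\LL:2^{<\omega}\to\mathbb{N}$. We say that $\LL$
\begin{itemize}
\item \emph{EX-succeeds} on $X$ if $\LL(X\restr_n)$ converges to some $e$ such that $X$ is $\mu_e$-random;
\item \emph{BD-succeeds} on $X$ if $\limsup_n\dd(X\mid\mu_{\LL(X\restr_n)})<\infty$;
\item \emph{simulates} a sampler with semimeasure $P$ if
$\|\bar P_{\LL(X\restr_n)}-\bar P(\cdot\mid X\restr_n)\|\to0$ for $\bar P$-almost every $X$.
\end{itemize}
A learner succeeds \emph{almost surely} on a forecaster $\mu$ if it succeeds on $\bar\mu$-almost every real.
\end{defi}

Learning with bounded deficiency (BD) was introduced in \cite{BFMS}.\footnote{The deficiency in \cite{BS} has $2^{-K}$ in place of $M$, where $K$ is prefix-free complexity. Our theorems also hold for that version, with another constant in Theorem \ref{low}(a). The deficiency in \cite{BFMS} is defined by uniform tests, and is at least ours minus a constant. So our lower bounds apply to it, but we do not claim the deficiency bound of Theorem \ref{low}(a) for it.} For samplers, a criterion based on deficiency would be met by always guessing $U$. This is why we use simulation, which asks for merging in the sense of Blackwell and Dubins \cite{BD}. Our main result is the following.

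\begin{thm}\label{low}
There is a low set $A$ which computes learners $\LL$ and $\LL^\ast$ with the following properties.
\begin{enumerate}[\hspace{0.3cm}(a)]
\item Let $\mu$ be a forecaster or a computable measure. For $\bar\mu$-almost every $X$, the hypotheses $\nu_n=\mu_{\LL(X\restr_n)}$ satisfy $\dd(X\mid\nu_n)\leq2$ for all large $n$, as well as
\[
\sup_{m\geq n}\left|\log\frac{\nu_n(X\restr_m\mid X\restr_n)}{\mu(X\restr_m\mid X\restr_n)}\right|\to0
\quad\text{and}\quad
\|\bar\nu_n(\cdot\mid X\restr_n)-\bar\mu(\cdot\mid X\restr_n)\|\to0.
\]
If $\mu$ is total, then $\nu_n$ is total for all large $n$.
\item The learner $\LL^\ast$ simulates every sampler.
\end{enumerate}
\end{thm}

It is well known that a low oracle can \emph{predict} every source in the manner of Solomonoff \cite{Sol}, because it can compute a measure which dominates $M$. Such a predictor keeps consulting the oracle. The hypotheses in Theorem \ref{low} are ordinary programs, which have no access to the oracle and remain accurate forever. The closest earlier result is due to Fortnow et al.\ \cite{Fortnow}: there is a low oracle which learns all computable functions in the behaviorally correct (BC) sense, where almost all guesses have to be indices of the input function. This is the case of deterministic sources in Theorem \ref{low}, since a sampler which prints a real with probability above $1/2$ gives an index of that real by majority vote.

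The next theorem shows that the exceptional null sets in Theorem \ref{low}(a) have to contain random reals.

\begin{thm}\label{ml}
An oracle $A$ computes a learner which BD-succeeds
\begin{enumerate}[\hspace{0.3cm}(a)]
\item on all random reals of all computable (continuous) measures if and only if $A$ is high;
\item on all random reals of all forecasters if and only if $A\geq_T\emptyset'$.
\end{enumerate}
The same holds with EX in place of BD.
\end{thm}

The EX version of clause (a) is the theorem of \cite{BS}. That paper conjectures that the same oracles BC-learn the computable functions and the computable measures. For measures BC lies between EX and BD, so clause (a) and the low oracle of \cite{Fortnow} show that the conjecture fails. Theorem \ref{low} shows that the expected low oracles do exist when success is required with probability 1.

For almost sure explanatory learning of forecasters we obtain a third condition. Following Dobrinen and Simpson \cite{DS}, an oracle is (uniformly) \emph{almost everywhere dominating} if it computes a function which, for almost every $Y$, dominates all $Y$-computable functions. This property lies strictly between highness and computing $\emptyset'$ (see \cite{KMS}). The following is a probabilistic counterpart of the theorem of Adleman and Blum.

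\begin{thm}\label{aed}
An oracle computes a learner which EX-succeeds almost surely on every forecaster if and only if it is almost everywhere dominating.
\end{thm}

The same condition characterizes the computably enumerable (c.e.) solutions to the problems of Theorem \ref{low}.

\begin{thm}\label{ce}
For a c.e.\ set $A$ the following are equivalent:
\begin{enumerate}[\hspace{0.3cm}(a)]
\item $A$ computes a learner which simulates every sampler;
\item $A$ computes a learner which BD-succeeds almost surely on every forecaster;
\item $A$ is almost everywhere dominating.
\end{enumerate}
\end{thm}

Some high c.e.\ set is not almost everywhere dominating \cite{BKLS}. So highness is neither necessary nor sufficient for solving Problem \eqref{problem} in the sense of simulation. The table summarizes our results. Entries without the word `suffices' are exact characterizations.

\begin{center}
\begin{tabular}{llll}
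\toprule
Sources & Criterion & On every random real & Almost surely\\
\midrule
computable measures & EX & high \cite{BS} & high \cite{BS}\\
computable measures & BD & high & some low oracle suffices\\
forecasters & EX & $\geq_T\emptyset'$ & a.e.\ dominating\\
forecasters & BD & $\geq_T\emptyset'$ & some low oracle suffices\\
samplers & simulation & & some low oracle suffices\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds in Theorems \ref{ml}--\ref{ce} are proved in Section \ref{back}, and the lower bounds in Section \ref{lower}. Section \ref{main} contains the proof of Theorem \ref{low} and does not depend on Section \ref{lower}.

\section{Background and the easier proofs}\label{back}
We refer to \cite{DH} for standard facts about algorithmic randomness. We write $\mu(\sigma)[s]\de$ if $\mu(\sigma)$ has converged by stage $s$. By convention this implies that $|\sigma|\leq s$, and that $\mu$ has converged by stage $s$ on the prefixes of $\sigma$ and their siblings. Let $M_s(\sigma)$ be the probability that $U$ prints $\sigma$ within $s$ steps. This is a computable rational number, and it is 0 when $|\sigma|>s$.

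From an index of a computable measure $\kappa$ one can find a total forecaster $\mu\geq\kappa/4$, by rounding the conditional probabilities of $(\kappa+\lambda)/2$. Then every $\kappa$-random real is $\mu$-random and $\kappa\ll\mu$. So nothing is lost by using rational values, in sources or in hypotheses.

\subsection{Semimeasures and martingale convergence}\label{facts}
A \emph{semimeasure} is a function $P:2^{<\omega}\to[0,\infty)$ with $P(\sigma)\geq P(\sigma0)+P(\sigma1)$. By Zvonkin and Levin \cite{ZL}, every left-c.e.\ semimeasure with value 1 on the empty string is the semimeasure of a sampler, which can be found effectively. Each of these semimeasures is $O(M)$.

For any semimeasure $P$, the formula
\[
\bar P(\sigma)=\lim_k\ \sum\{P(\tau)\mid\tau\succeq\sigma,\ |\tau|=k\}
\]
defines the largest measure below $P$. For samplers this agrees with our earlier notation. If $\kappa$ is a finite measure, then
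\begin{equation}\label{density}
\lim_n\frac{P(X\restr_n)}{\kappa(X\restr_n)}=\frac{d\bar P}{d\kappa}(X)<\infty\quad\text{for $\kappa$-almost every $X$,}
\end{equation}
where the derivative is the density of the absolutely continuous part of $\bar P$. This is standard for $\bar P$ in place of $P$. The remainder $(P-\bar P)/\kappa$ is a nonnegative supermartingale whose integrals tend to 0, so it tends to 0 almost everywhere. Taking $\kappa=\bar P$, we see that $P/\bar P\to1$ along $\bar P$-almost every real. Hence for any semimeasure $P'$, the ratio $P'/P$ has a finite limit along $\bar P$-almost every real.

We use L\'evy's theorem, which says that the average of a $\kappa$-integrable function $g$ over $[X\restr_n]$ tends to $g(X)$ for $\kappa$-almost every $X$. We also use the theorem of Blackwell and Dubins \cite{BD}: for finite measures $\kappa\ll\xi$,
\begin{equation}\label{merge}
\|\kappa(\cdot\mid X\restr_n)-\xi(\cdot\mid X\restr_n)\|\to0\quad\text{for $\kappa$-almost every $X$.}
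\end{equation}
Finally, two measures of mass at most 1 are within distance $2\epsilon$ if they lie above a common measure of mass at least $1-\epsilon$.

\subsection{The upper bounds in Theorems \ref{ml}--\ref{ce} (easier)}
Since EX-success implies BD-success, the upper bound in Theorem \ref{ml}(a) follows from \cite{BS}. For the other EX bounds we use identification by enumeration. Given a function $D$, let the learner on input $\sigma$ output the first coordinate of the least pair $\langle e,c\rangle$ such that
\[
\mu_e(\tau)[D(|\tau|)+c]\de\quad\text{and}\quad\mu_e(\tau)\geq2^{-c}M_{|\sigma|}(\tau)\quad\text{for all }\tau\preceq\sigma.
\]
Such a pair exists, because we may take an index of $\lambda$ and a large $c$. Along a real $X$, a pair which is rejected once stays rejected, and if $\langle e,c\rangle$ is never rejected then $X$ is $\mu_e$-random. So the learner EX-succeeds on $X$ whenever $X$ is random for a forecaster whose convergence time along $X$ is dominated by $D$.

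Let $\mu$ be a forecaster and $\Phi$ a sampler for it. For almost every $Y$ with infinite output $X=\Phi(Y)$, the real $X$ is $\mu$-random by Section \ref{facts}, and the convergence time of $\mu$ along $X$ is a total $Y$-computable function. So an almost everywhere dominating $D$ gives the upper bound in Theorem \ref{aed}, and also (c)$\Rightarrow$(b) in Theorem \ref{ce}. With oracle $\emptyset'$ we can test $\mu_e(\tau)\de$ without any time bound, which gives the upper bound in Theorem \ref{ml}(b).

For (c)$\Rightarrow$(a) in Theorem \ref{ce}, let $D$ be almost everywhere dominating. Let $O_\sigma$ be the clopen set of all $Y$ on which $U$ prints $\sigma$ within $D(|\sigma|)$ steps. If $O_\sigma$ is nonempty, the hypothesis on $\sigma$ is the sampler which draws $Y$ uniformly from $O_\sigma$ and runs $U$ on it. Otherwise the hypothesis is arbitrary.

Let $E_c$ be the set of all $Y$ on which $U$ prints $n$ bits within $D(n)$ steps for every $n\geq c$. Let $\kappa_c$ be the image under $U$ of the restriction of $\lambda$ to $E_c$. By the choice of $D$, the measures $\kappa_c$ increase to $\bar M$. For $|\sigma|\geq c$, both the law of the hypothesis and $\bar M(\cdot\mid\sigma)$ lie above $\kappa_c(\cdot\cap[\sigma])/M(\sigma)$. By \eqref{density}, along $\bar M$-almost every $X$ the mass of this measure tends to $(d\kappa_c/d\bar M)(X)$, and this number tends to 1 as $c\to\infty$. So the learner simulates $U$. Every sampler satisfies $\bar P\ll\bar M$, so by \eqref{merge} the learner simulates every sampler.

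\section{Proof of the lower bounds in Theorems \ref{ml}--\ref{ce}}\label{lower}
The three arguments follow one plan. From the learner we compute a function $d$ such that a source which spends $d(n)$ steps on preparation, after printing $n$ bits, can make the learner err. We then run a source whose preparation times are set by a clock. If the learner succeeds, this clock is eventually bounded by $d$, and we obtain a dominating function.

\subsection{Sources driven by a clock}
A \emph{clock} is a tree $W=\bigcup_sW_s\subseteq2^{<\omega}$, where $(W_s)$ is an increasing and uniformly computable sequence of trees. For $y\in W$ let $t(y)$ be the least $s\geq1$ with $y\in W_s$, and let $[W]$ be the set of infinite paths of $W$. A \emph{rule} is a total computable function $g$ which maps a string $\sigma$ and a number $t$ to a string of length at most $|\sigma|+t$.

\begin{defi}[Clocked sources]
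The source given by $W$ and $g$ works in rounds $k=0,1,\dots$. At the start of round $k$, let $\sigma_k$ be the string printed so far and $y_k$ the string of coin tosses made so far. The source waits until $y_k$ enters $W$, and sets $t_k=t(y_k)$. It prints $g(\sigma_k,t_k)$. Then it tosses $t_k$ coins and prints the outcomes.
\end{defi}

The rounds can be replayed from the output, so the output probabilities form a forecaster $\mu$. We give it the value 0 on all strings which disobey the rule. Write $X(Y)$ for the output on the coin sequence $Y$, which is infinite exactly when $Y\in[W]$. If $W=2^{<\omega}$, then $\mu$ is a continuous computable measure.

\begin{lem}\label{conserve}
If $Y\in[W]$ is $\lambda$-random, then $X(Y)$ is $\mu$-random.
\end{lem}
\begin{proof}
Consider the sampler which replays the rounds on the output of $U$, and prints only the bits in the positions of coin tosses. If $\tau\prec X(Y)$ contains the tosses $y\prec Y$, this sampler prints $y$ with probability at least $M(\tau)$. So $M(\tau)=O(M(y))=O(2^{-|y|})$, while $\mu(\tau)=2^{-|y|}$.
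\end{proof}

For a nondecreasing function $d$, call the run on $Y\in[W]$ \emph{$d$-bounded} if $t_k\leq d(|\sigma_k|)$ for all but finitely many $k$.

\begin{lem}[Domination from bounded runs]\label{clock}
Fix a rule $g$ and a nondecreasing function $d$.
\begin{enumerate}[\hspace{0.3cm}(i)]
\item If every clock with $W=2^{<\omega}$ has a $d$-bounded run, then $d$ is high.
\item If for every clock the runs on all $\lambda$-random $Y\in[W]$ are $d$-bounded, then $d\geq_T\emptyset'$.
\item If for every clock the runs on almost all $Y\in[W]$ are $d$-bounded, then $d$ is an almost everywhere dominating oracle.
\end{enumerate}
\end{lem}
\begin{proof}
Let $D(i)=d(4^{i+d(4^i)})$. We claim that if the run on $Y$ is $d$-bounded, then $t(Y\restr_i)\leq D(i)$ for all large $i$. We have $|\sigma_{k+1}|\leq2|\sigma_k|+2t_k$ and $|y_{k+1}|=|y_k|+t_k$, so $|\sigma_k|<4^{|y_k|}$ by induction. If $k$ is large and $|y_k|\leq i\leq|y_{k+1}|$, then $|y_{k+1}|\leq i+d(4^i)$. Hence $t(Y\restr_i)\leq t_{k+1}\leq d(4^{|y_{k+1}|})\leq D(i)$, as claimed.

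For (i), let $h$ be increasing and computable, and take $W_s=\{y\mid h(|y|)\leq s\}$. By the claim $D$ dominates $h$. So $d$ is high by Martin's theorem \cite{Martin}.

For (ii), take $W_s=\{y\mid0.y\leq\Omega_s\}$, where $(\Omega_s)$ is a computable increasing sequence of rationals converging to Chaitin's $\Omega$. Then $\Omega$ is a $\lambda$-random path of $W$, and the claim gives $\Omega-\Omega_{D(i)}\leq2^{-i}$ for all large $i$. So $d\geq_T\Omega\equiv_T\emptyset'$.

For (iii) we use a theorem of Kjos-Hanssen \cite{KH} and Kjos-Hanssen, Miller and Solomon \cite[Theorem 1.7 and Corollary 3.3]{KMS}: an oracle $A$ is almost everywhere dominating if and only if every $\Pi^0_1(\emptyset')$ class of positive measure has a $\Pi^0_1(A)$ subclass of positive measure. Write the given class as $[S]$, where the tree $S$ is the pointwise limit of uniformly computable trees $S_s$. Put $y$ in $W_s$ if $y\in S_{s'}$ for some $s'\in[|y|,s]$. Then $S\subseteq W$. Conversely, if $Y\restr_n\notin S_s$ for all $s\geq s_0$, then $Y\restr_{\max(n,s_0)}\notin W$. So $[W]=[S]$. By the claim, for some $c$ the $\Pi^0_1(d)$ class $\{Y\mid\forall i\ Y\restr_i\in W_{D(i)+c}\}\subseteq[S]$ has positive measure.
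\end{proof}

\subsection{Success on every random real: Theorem \ref{ml}}
On truly random data a learner has to commit itself to hypotheses which give the data small probability. By compactness it does the same on sufficiently good pseudorandom data, which a source can print deterministically.

Fix a learner $\LL$. Call a string $\tau$ \emph{$n$-exposed} if $|\tau|\geq4n$ and, for some $l\in[n,|\tau|]$, the value $\mu_{\LL(\tau\restr_l)}(\tau)$ is defined and at most $2^{-|\tau|/2}$. This relation is c.e.\ in $\LL$.

\begin{lem}\label{exposed}
Suppose that $\LL$ BD-succeeds on $X$.
\begin{enumerate}[\hspace{0.3cm}(i)]
\item If $X$ is $\lambda$-random, then it has an $n$-exposed prefix for every $n$.
\item For each forecaster $\mu$, there are only finitely many $n$ such that $X$ has an $n$-exposed prefix $\tau$ with $\mu(\tau)\geq2^{-n}$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), choose $l\geq n$ such that $\nu=\mu_{\LL(X\restr_l)}$ is defined along $X$. Then $\nu(X\restr_m)=O(M(X\restr_m))=O(2^{-m})$, so all long prefixes of $X$ are $n$-exposed. For (ii), such a prefix has $M(\tau)\geq2^{-n-O(1)}$. So for some $l\geq n$, the deficiency of $X$ for the hypothesis on $X\restr_l$ is at least $|\tau|/2-n-O(1)\geq n-O(1)$.\footnote{We also have $K(\tau)\leq n+2\log|\tau|+O(1)$, so the deficiency of \cite{BS} is at least $|\tau|/4-2\log|\tau|-O(1)$.}
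\end{proof}

Assume that $\LL$ BD-succeeds on all $\lambda$-random reals. Fix an infinite computable tree $S$ all of whose paths are $\lambda$-random. For every string $\sigma$ and every $Z\in[S]$, the real $\sigma Z$ is $\lambda$-random. By Lemma \ref{exposed}(i) and K\"onig's lemma, for each $n$ there is a number $d(n)$ such that
\begin{equation}\label{pseudo}
\text{$\sigma w$ has an $n$-exposed prefix whenever $|\sigma|=n$, $w\in S$ and $|w|=d(n)$.}
\end{equation}
This condition is c.e.\ in $\LL$ and is preserved when $d(n)$ is increased. So we may take $d$ to be nondecreasing and $\LL$-computable.

Let $g(\sigma,t)$ be the leftmost string of length $t$ in $S$, and let $\mu$ be the source given by $g$ and any clock. Suppose that $t_k\geq d(n)$, where $n=|\sigma_k|$. By \eqref{pseudo} the string $\sigma_kg(\sigma_k,t_k)$ has an $n$-exposed prefix $\tau$, and $\mu(\tau)\geq\mu(\sigma_k)\geq2^{-n}$. So by Lemma \ref{exposed}(ii), the run on $Y\in[W]$ is $d$-bounded whenever $\LL$ BD-succeeds on $X(Y)$. The two lower bounds of Theorem \ref{ml} now follow from Lemma \ref{conserve} and clauses (i) and (ii) of Lemma \ref{clock}.

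\subsection{Almost sure explanatory learning: Theorem \ref{aed}}
As in \cite{AB,BS}, we use the convergence times of the hypotheses. Assume that $\LL$ EX-succeeds almost surely on every forecaster.

Call a string $z$ \emph{good for} $\rho$ if $\mu_{\LL(\eta)}(\rho)[|z|]\de$ for some $\eta$ with $\rho\preceq\eta\preceq\rho z$. For $\lambda$-almost every $Z$, the final hypothesis on $\rho Z$ is defined on $\rho$, so all long prefixes of $Z$ are good for $\rho$. Extensions of good strings are good. Hence there is a nondecreasing $d\leq_T\LL$ such that, for each $\rho$ of length $2n$ and each $t\geq d(n)$, the proportion of strings of length $t$ which are not good for $\rho$ is at most $2^{-n}$.

The rule $g(\sigma,t)$ produces one bit for each $e<|\sigma|$, in increasing order. Let $\tau$ be $\sigma$ followed by the first $e$ of these bits. If $\mu_e(\tau0)[t]\de$, the next bit is the least $b$ with $\mu_e(\tau b)\leq\mu_e(\tau)/2$. Otherwise it is 0.

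Let $\mu$ be the source given by $g$ and any clock, and put $\rho_k=\sigma_kg(\sigma_k,t_k)$. Consider the event that $t_k\geq d(|\sigma_k|)$ and the tosses of round $k$ are not good for $\rho_k$. Since $|\sigma_k|\geq k$, it has probability at most $2^{-k}$. So for almost every $Y\in[W]$, writing $X=X(Y)$:
\begin{itemize}
\item only finitely many of these events occur;
\item $\LL$ converges on $X$ to some $e$ such that $X$ is $\mu_e$-random;
\item $\mu_e(X\restr_m)/\mu(X\restr_m)$ has a finite limit, by Section \ref{facts}.
\end{itemize}
This limit is positive, because $\mu=O(M)$ and $X$ is $\mu_e$-random.

Suppose that $k$ is large and $t_k\geq d(|\sigma_k|)$. The tosses of round $k$ are good for $\rho_k$ and the learner has already converged, so $\mu_e(\rho_k)[t_k]\de$. The bit which the rule produces for $e$ therefore multiplies $\mu_e/\mu$ by at most $1/2$. A sequence with a positive finite limit has only finitely many such drops, so the run on $Y$ is $d$-bounded. Lemma \ref{clock}(iii) completes the proof of Theorem \ref{aed}.

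\subsection{Computably enumerable oracles: Theorem \ref{ce}}
Let $A$ be c.e.\ and $\LL\leq_T A$. As in the classical case \cite{Fortnow,KS}, the source can now approximate the learner. For any function $u\leq_T A$ from strings to strings, there are a rule $g$ and a nondecreasing $d\leq_T A$ such that $g(\sigma,t)=u(\sigma)$ whenever $t\geq d(|\sigma|)$. To compute $g(\sigma,t)$, run the reduction for $t$ steps on the stage $t$ approximation to $A$, and return the empty string if no answer of length at most $t$ appears. By Lemma \ref{clock}(iii), it suffices to choose $u$ so that almost all infinite runs are $d$-bounded, for every clock.

Suppose that $\LL$ BD-succeeds almost surely on every forecaster. By Lemma \ref{exposed}(i) we can search for $u(\sigma)$ such that $\sigma u(\sigma)$ is $|\sigma|$-exposed. By Lemma \ref{exposed}(ii), every infinite run on whose output $\LL$ succeeds is $d$-bounded.

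Suppose instead that $\LL$ simulates every sampler. It then simulates the one which prints $\sigma0^\omega$, so we can search for $j$ with $P_{\LL(\sigma0^j)}(\sigma0^{j+1})>1/2$. Let $u(\sigma)=0^j1$. If $t_k\geq d(|\sigma_k|)$, the source reaches $\sigma_k0^j$ and then prints 1 with conditional probability 1. The hypothesis at that point gives this event probability less than $1/2$, so its error is at least $1/2$. On almost every infinite run this happens only finitely often. This proves Theorem \ref{ce}.

\section{Proof of Theorem \ref{low} (harder)}\label{main}
The oracle will compute a measure $\xi\geq M/2$. By \eqref{merge}, this measure is eventually an accurate model of every source, so our task is to imitate $\xi$ by programs. There are programs which do this with high probability from some length on. The obstacle is that this length is a modulus of convergence, which we cannot expect a low oracle to bound. We replace it with the following device:
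\begin{equation}\label{idea}
\parbox{12.5cm}{For each precision $r$, the oracle supplies a guess $m_r$ for the modulus and a program $e_r$. The guess is safe to use for as long as $e_r$ has not halted, and infinitely many of the programs $e_r$ never halt.}
\end{equation}
The oracle need not know which guesses will expire, because a hypothesis can run $e_r$ by itself. In Section \ref{expiry} we obtain \eqref{idea} from a strengthening of the low basis theorem of Jockusch and Soare \cite{JS}. In Section \ref{oracle} we apply it to the two moduli that we need. The learners are defined in Sections \ref{learnA} and \ref{learnB}.

\subsection{The expiry lemma}\label{expiry}
We present each $\Pi^0_1$ class $R\subseteq2^\omega$ by a computable decreasing sequence of clopen sets $R[t]$ with intersection $R$. Intersections of classes are presented stage by stage. Let $T(e)\leq\infty$ be the running time of the oracle-free program $e$ on empty input.

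\begin{lem}[Low basis theorem with expiry times]\label{basis}
Let $\QQ$ be a nonempty $\Pi^0_1$ class, and let $\PP_{r,m}$ be uniformly $\Pi^0_1$ classes with $\QQ\subseteq\bigcup_m\PP_{r,m}$ for every $r$. Then there are $Z\in\QQ$ and a sequence $w=(m_r,e_r)_{r\in\mathbb{N}}$ such that $Z\oplus w$ is low and
\begin{enumerate}[\hspace{0.3cm}(i)]
\item $Z\in\PP_{r,m_r}[t]$ for all $r$ and all $t<T(e_r)$;
\item $T(e_r)=\infty$ for infinitely many $r$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $(\Psi_i)$ list the Turing functionals. For a string $z$ and a finite sequence $w=(m_r,e_r)_{r<|w|}$, put
\[
V(z,w)=[z]\cap\bigcap_{r<|w|}\ \bigcap_{t<T(e_r)}\PP_{r,m_r}[t].
\]
A \emph{call} is a tuple $(z,w,R,I,k)$, where $z,w$ are as above, $R$ is a presented $\Pi^0_1$ class, $I\subseteq\mathbb{N}$ is finite and $k\in\mathbb{N}$. We define a partial computable function $\Gamma$ on calls. If it halts, it returns a finite set of triples $(z',w',C)$ with $z'\succeq z$, $w'\succeq w$ and $C$ clopen, such that:
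\begin{enumerate}[\hspace{0.3cm}(A)]
\item the sets $C$ cover $R$;
\item for each triple, $\Psi_i^{z'\oplus w'}(i)\de$ for some $i\in I$;
\item for each triple, $C\cap V(z,w)\subseteq V(z',w')$.
\end{enumerate}
The calls on which $\Gamma$ diverges will serve as forcing conditions.

\emph{Construction of $\Gamma(z,w,R,I,k)$.} First make two tests. If $R[k]=\emptyset$, return the empty set. If $\Psi_i^{z\oplus w}(i)$ halts within $k$ steps for some $i\in I$, return $\{(z,w,2^\omega)\}$. If neither test applies, proceed according to $k$, making the recursive calls one after the other.
\begin{itemize}
\item \emph{Case $k=3i$.} For $b=0,1$, compute $\Gamma(zb,w,R\cap[zb],I,k+1)$ and intersect each of its clopen sets with $[zb]$. Return all the resulting triples.

\item \emph{Case $k=3i+1$.} Let $r=|w|$, and do the following for $m=0,1,\dots$. By the recursion theorem with parameters, find a program $e$ which computes
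\[
\Gamma\big(z,\ w^\frown(m,e),\ R\cap\PP_{r,m},\ I,\ k+1\big).
\]
Run $e$. When it halts, intersect each of its clopen sets with $\PP_{r,m}[T(e)]$ and store the resulting triples. If the clopen sets stored so far cover $R[m]$, return all stored triples. Otherwise go on to $m+1$.

\item \emph{Case $k=3i+2$.} Compute $\Gamma(z,w,R,I\cup\{i\},k+1)$. For each triple $(z',w',C)$ in the result, compute $\Gamma(z',w',R\cap C,I,k+1)$ and intersect each of its clopen sets with $C$. Return all triples obtained from these later calls.
\end{itemize}
The function $\Gamma$ exists by the recursion theorem. Recursive calls are executed as subroutines, so a halting call has a finite tree of subcalls.

\emph{Verification of (A)--(C).} We use induction on this tree. The properties are immediate for the two tests, and in all three cases (B) is inherited from the subcalls. In the first case, (A) and (C) hold because $R\cap[zb]$, $b=0,1$, cover $R\cap[z]$ and $[zb]\cap V(z,w)=V(zb,w)$. Here and below we only consider calls with
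\begin{equation}\label{valid}
R\subseteq\QQ\cap V(z,w),
\end{equation}
which we call \emph{valid}; in particular $R\subseteq[z]$. The subcalls of a valid call are valid. This is clear except for the later calls of the third case, where it follows from (C) for the first subcall.

In the second case, (A) is checked before returning, and (C) follows from
\[
\PP_{r,m}[T(e)]\cap V(z,w)\subseteq V(z,w^\frown(m,e)).
\]
In the third case, the sets $C$ cover $R$, and the triples obtained from $(z',w',C)$ cover $R\cap C$. This gives (A). Each returned triple has the form $(z'',w'',C\cap C')$, and
\[
C\cap C'\cap V(z,w)\subseteq C'\cap V(z',w')\subseteq V(z'',w''),
\]
which gives (C).

\emph{A divergent valid call makes a divergent subcall.} Only the second case needs an argument. Suppose that all of its subcalls halt and the loop never ends. The clopen sets stored at step $m$ cover $R\cap\PP_{r,m}$. Since $R\subseteq\QQ\subseteq\bigcup_m\PP_{r,m}$, the stored sets cover $R$. By compactness, finitely many of them cover $R[m]$ for all large $m$. So the loop does end, which is a contradiction.

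\emph{The oracle.} Let $a_0$ be the valid call with $z,w,I$ empty, $R=\QQ$ and $k=0$. It diverges, because by (B) it could only return the empty set, contrary to (A). Given a divergent valid call $a_k=(z_k,w_k,R_k,I_k,k)$, let $a_{k+1}$ be its divergent subcall. The sequence $(a_k)$ is computable from $\emptyset'$, and the sets $I_k$ increase. Put $Z=\bigcup_kz_k$ and $w=\bigcup_kw_k$. Both are infinite, by the first two cases.

The first test never applies, so $R_k[t]\supseteq R_t[t]\neq\emptyset$ for all $t\geq k$. Hence the decreasing classes $R_k$ are nonempty. By \eqref{valid}, their intersection is $\{Z\}$, and $Z\in\QQ\cap V(z_k,w_k)$ for all $k$. This gives (i). When $k=3i+1$, the program appended to $w_k$ computes $\Gamma(a_{k+1})$, so it never halts. This gives (ii).

It remains to compute the jump. The second test never applies, so $\Psi_i^{Z\oplus w}(i)$ diverges for all $i\in\bigcup_kI_k$. Given $i$, let $k=3i+2$. If $i\in I_{k+1}$, then $\Psi_i^{Z\oplus w}(i)$ diverges. Otherwise $z_{k+1}$ and $w_{k+1}$ come from a triple returned by $\Gamma(z_k,w_k,R_k,I_k\cup\{i\},k+1)$. By (B) we have $\Psi_j^{Z\oplus w}(j)\de$ for some $j\in I_k\cup\{i\}$, and $j$ can only be $i$. So $\emptyset'$ computes $(Z\oplus w)'$.
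\end{proof}

\subsection{A dominating measure with small exceptional sets}\label{oracle}
Consider the probability measures $\xi$ such that, for all $\sigma$ of length $n$,
\[
\xi(\sigma0\mid\sigma)\in\{u\cdot2^{-n-3}\mid u\in\mathbb{N},\ 0<u<2^{n+3}\}.
\]
We code $\xi$ by a real which lists the numbers $u$ in binary blocks of length $n+3$, reading a block of zeros as 1. Every real then codes such a measure. Let $\QQ$ be the $\Pi^0_1$ class of those with $\xi\geq M/2$.

This class is nonempty. Indeed, extending the finite outputs of $U$ by coin tosses gives a (noncomputable) probability measure $\zeta\geq M$. At a string $\sigma$ of length $n$ choose $u=\lfloor(2^{n+3}-2)\zeta(\sigma0\mid\sigma)\rfloor+1$. Then $\xi(\sigma b\mid\sigma)\geq(1-2^{-n-2})\zeta(\sigma b\mid\sigma)$ for both bits $b$, so $\xi\geq\zeta/2$.

\emph{Races of forecasters.} Let $\pi_j=(\mu_j+\lambda)/2$, a positive forecaster with the same domain as $\mu_j$. For finite $F\subseteq\mathbb{N}$, the \emph{race} $\pi_F$ is the forecaster which, at $\sigma$, waits for the first $j\in F$ such that $\pi_j(\sigma0)$ converges (the least one in case of a tie), and uses the conditional probabilities of $\pi_j$ for the next bit. It is defined wherever some $\mu_j$ with $j\in F$ is defined. This is a version of the amalgamation of programs in inductive inference \cite{CS}. Given $\xi$, put
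\[
F_r(\sigma)=\{j\leq r\mid\pi_j(\tau)\geq2^{-r}\xi(\tau)\text{ for all $\tau\preceq\sigma$ with }\pi_j(\tau)[|\sigma|]\de\},
\]
and for a positive forecaster $\pi$ put $\ell_\pi(\tau)=\log(\pi(\tau)/\xi(\tau))$. The sets $F_r(\sigma)$ increase with $r$, and decrease as $\sigma$ is extended.

A race may switch between its members infinitely often. We control this with the Hellinger criterion of Kabanov, Liptser and Shiryaev \cite{KLS} (see also Vovk \cite{Vovk}), whose short proof we include.

\begin{lem}[Convergence of races]\label{race}
For each $r$ and $\xi$-almost every $X$, if $F=\lim_nF_r(X\restr_n)$ and $\pi_F$ is defined along $X$, then $\ell_{\pi_F}(X\restr_n)$ has a finite limit.
\end{lem}
\begin{proof}
Complete each positive forecaster $\pi$ to a measure $\tilde\pi$, using the conditional probabilities of $\xi$ wherever those of $\pi$ are undefined. With $X$ distributed according to $\xi$, let
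\[
\alpha_n=\sqrt{\frac{\tilde\pi(X\restr_{n+1}\mid X\restr_n)}{\xi(X\restr_{n+1}\mid X\restr_n)}}
\quad\text{and}\quad
h^\pi_n=1-\mathbb{E}(\alpha_n\mid X\restr_n).
\]
Then $\alpha_n>0$ and $\mathbb{E}((\alpha_n-1)^2\mid X\restr_n)=2h^\pi_n$. We claim that, almost surely, the martingale $\tilde\pi/\xi=\prod\alpha_n^2$ has a positive limit if and only if $\sum_nh_n^\pi<\infty$.

The partial products of $\alpha_n/(1-h^\pi_n)$ form a nonnegative martingale, so they are almost surely bounded. Hence a positive limit implies $\prod(1-h^\pi_n)>0$, and so $\sum h^\pi_n<\infty$. Conversely, stop the process just before the predictable sums $\sum h^\pi_n$ exceed a given constant. Then $\sum(\alpha_n-1)^2$ has finite expectation, and $\sum(\alpha_n-1+h^\pi_n)$ is a martingale which is bounded in $L^2$. So $\sum(\alpha_n-1)^2$ and $\sum(\alpha_n-1)$ converge almost surely on the event $\sum h^\pi_n<\infty$. Hence so does $\sum\log\alpha_n$, which proves the claim.

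Now take $X$ for which all these martingales converge and the claim holds, for all positive forecasters. For each $j\in F$, the ratio $\tilde\pi_j/\xi$ along $X$ is either eventually constant or always at least $2^{-r}$. So $\sum_nh_n^{\pi_j}<\infty$. Since $h_n^{\pi_F}\leq\sum_{j\in F}h_n^{\pi_j}$, the lemma follows from the claim for $\pi_F$.
\end{proof}

\emph{The exceptional sets.} For $m\geq r$, let $B_{r,m,t}$ be the set of all $X$ for which there are $n,a,b$ with $m\leq n\leq a\leq b\leq t$ such that, for $\pi=\pi_{F_r(X\restr_n)}$,
\[
\pi(X\restr_b)[t]\de\quad\text{and}\quad|\ell_\pi(X\restr_b)-\ell_\pi(X\restr_a)|>2^{-r}.
\]
The sets $\bigcup_tB_{r,m,t}$ decrease with $m$, and their intersection is $\xi$-null by Lemma \ref{race}.

For the samplers we need upper estimates of the limit of $M/\xi$. For $m\geq r$ let
\[
c_{r,m}(X)=2^{-r}+\max_{r\leq k\leq m}\frac{M_m(X\restr_k)}{\xi(X\restr_k)},
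\]
which depends only on $X\restr_m$, and let
\[
B^\ast_{r,m,t}=\{X\mid M_t(X\restr_k)>c_{r,m}(X)\,\xi(X\restr_k)\text{ for some }k\in[r,t]\}.
\]
If $\xi\in\QQ$, then as $m\to\infty$ the numbers $c_{r,m}(X)$ increase to
\begin{equation}\label{climit}
2^{-r}+\sup_{k\geq r}\frac{M(X\restr_k)}{\xi(X\restr_k)}<\infty.
\end{equation}
So the sets $\bigcup_tB^\ast_{r,m,t}$ decrease with $m$ and have empty intersection.

The sets $B_{r,m,t}$ and $B^\ast_{r,m,t}$ are clopen and increase with $t$. They can be computed from $r,m,t$ and the values of $\xi$ on strings of length at most $\max(m,t)$. Hence
\[
\PP_{r,m}[t]=\{\xi\mid\xi(B_{r,m,t}\cup B^\ast_{r,m,t})\leq4^{-r}\}
\]
presents a uniform family of $\Pi^0_1$ classes, and we have shown that $\QQ\subseteq\bigcup_{m\geq r}\PP_{r,m}$. Apply Lemma \ref{basis}, counting $m$ from $r$. We obtain a low set $A$ which computes some $\xi\in\QQ$ and a sequence $(m_r,e_r)$ with $m_r\geq r$. Put
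\[
T_r=T(e_r),\qquad B_r=\bigcup_{t<T_r}B_{r,m_r,t},\qquad B^\ast_r=\bigcup_{t<T_r}B^\ast_{r,m_r,t},
\]
and call $r$ \emph{permanent} if $T_r=\infty$. Then
\begin{equation}\label{small}
\text{$\xi(B_r\cup B^\ast_r)\leq4^{-r}$ for every $r$, and infinitely many $r$ are permanent.}
\end{equation}
In particular, $\xi$-almost every real lies in only finitely many of the sets $B_r\cup B_r^\ast$.

\subsection{The learner for forecasters}\label{learnA}
Let $|\sigma|=n$ and $J(\sigma)=\{r\mid m_r\leq n\}\subseteq[0,n]$. For $\tau\succeq\sigma$, call $r\in J(\sigma)$ \emph{on time at $\tau$} if $\pi_{F_r(\sigma)}(\tau0)[t]\de$ for some $t<T_r$. A program can test this by running the race and $e_r$ side by side. The test ends unless both diverge.

Define a forecaster $\nu^\sigma$ as follows. It equals $\xi$ on strings of length at most $n$. Above the strings of length $n$ other than $\sigma$, it uses fair coins. At $\tau\succeq\sigma$ it tests the members of $J(\sigma)$ in decreasing order, until it finds one, $r(\tau)$, which is on time at $\tau$. It then uses the conditional probabilities of $\pi_{F_{r(\tau)}(\sigma)}$ for the next bit. If this search fails, $\nu^\sigma$ is undefined on the proper extensions of $\tau$.

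The definition uses only finitely many values of $\xi$ and the pairs $(m_r,e_r)$ with $r\leq n$. So $A$ computes an oracle-free index $\LL(\sigma)$ of $\nu^\sigma$.

\begin{lem}[Accuracy of the hypotheses]\label{accuracy}
Suppose that $r\in J(\sigma)$ is permanent and $j\in F_r(\sigma)$. Then $\nu^\sigma$ is defined wherever $\mu_j$ is. If $\mu_j$ is defined along $Y\succ\sigma$ and $Y\notin\bigcup_{q\geq r}B_q$, then $|\ell_{\nu^\sigma}(Y\restr_m)|\leq2^{1-r}$ for all $m$.
\end{lem}
\begin{proof}
Let $\tau\succeq\sigma$ with $\mu_j(\tau0)\de$. For all $q\geq r$ we have $j\in F_q(\sigma)$, so $\pi_{F_q(\sigma)}(\tau0)\de$. Hence the tests for all $q\geq r$ in $J(\sigma)$ end, and $r$ is on time. So $r(\tau)$ is defined and at least $r$. This proves the first statement.

The function $\ell_{\nu^\sigma}$ vanishes up to length $n=|\sigma|$, so let $m>n$. A number which is on time at $\tau$ is also on time at all strings between $\sigma$ and $\tau$. Hence $r(Y\restr_i)$ is nonincreasing in $i$. The interval $[n,m)$ therefore splits into intervals $[a,b)$ on which it has a constant value $q\geq r$, and each value occurs for at most one interval.

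Across such an interval, $\ell_{\nu^\sigma}$ changes by the same amount as $\ell_\pi$, where $\pi=\pi_{F_q(\sigma)}$. Since $q$ is on time at $Y\restr_{b-1}$, there is $t<T_q$ with $\pi(Y\restr_b)[t]\de$. Then $m_q\leq n\leq a\leq b\leq t$ and $Y\notin B_{q,m_q,t}$, so the change is at most $2^{-q}$ in absolute value. Summing over $q\geq r$ gives the bound.
\end{proof}

We can now prove Theorem \ref{low}(a). Let $\mu=\mu_j$, and let $G_r$ be the set of reals outside $\bigcup_{q\geq r}B_q$ along which $\mu$ is defined. Since $\mu=O(\xi)$, we have $\bar\mu\ll\xi$. By \eqref{density}, \eqref{merge}, \eqref{small} and L\'evy's theorem, $\bar\mu$-almost every $X$ has the following properties:
\begin{enumerate}[\hspace{0.3cm}(i)]
\item the ratios $\mu(X\restr_n)/\xi(X\restr_n)$ are positive and have a positive finite limit;
\item for all large $r$ we have $X\in G_r$ and $\lim_n\xi(G_r\mid X\restr_n)=1$;
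\item $\|\bar\mu(\cdot\mid X\restr_n)-\xi(\cdot\mid X\restr_n)\|\to0$.
\end{enumerate}
Fix such an $X$, and let $r\geq1$ be a sufficiently large permanent number. By (i), we have $j\in F_r(X\restr_n)$ for all $n$. So Lemma \ref{accuracy} applies to $\sigma=X\restr_n$ and $\nu_n=\nu^\sigma$ for every $n\geq m_r$.

For these $n$, the hypothesis $\nu_n$ is total if $\mu$ is. For all $m$ we have
\[
\nu_n(X\restr_m)\geq\xi(X\restr_m)/2\geq M(X\restr_m)/4,
\]
so $\dd(X\mid\nu_n)\leq2$. For $m\geq n$ we have
\[
\left|\log\frac{\nu_n(X\restr_m\mid X\restr_n)}{\mu(X\restr_m\mid X\restr_n)}\right|
\leq2^{1-r}+\left|\log\frac{\mu(X\restr_m)}{\xi(X\restr_m)}-\log\frac{\mu(X\restr_n)}{\xi(X\restr_n)}\right|.
\]
Since $r$ can be arbitrarily large, (i) gives the first limit in the theorem.

For the second limit, let $\theta_r=2^{-2^{1-r}}$. By Lemma \ref{accuracy}, $\nu_n(\tau)\geq\theta_r\xi(\tau)$ whenever $[\tau]$ meets $G_r\cap[\sigma]$. So the measure $\theta_r\,\xi(\cdot\cap G_r\cap[\sigma])$ lies below $\nu_n$, and hence below $\bar\nu_n$. Also $\bar\nu_n(\sigma)\leq\nu_n(\sigma)=\xi(\sigma)$. Thus $\bar\nu_n(\cdot\mid\sigma)$ and $\xi(\cdot\mid\sigma)$ lie above a common measure of mass $\theta_r\,\xi(G_r\mid\sigma)$. The second limit follows from (ii), (iii) and the fact that $\theta_r\to1$.

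Finally, for a computable measure $\kappa$ with real values, apply the above to a total forecaster $\mu\geq\kappa/4$. Along $\kappa$-almost every real the ratio $\mu/\kappa$ has a positive finite limit, and the two measures merge by \eqref{merge}. So the conclusions transfer to $\kappa$. This proves Theorem \ref{low}(a).

\subsection{The learner for samplers}\label{learnB}
A program can enumerate $M$ above $\sigma$, but it does not know how to normalize it. Each $r$ proposes a normalization which, until it expires, keeps $M$ below $\xi(\cdot\mid\sigma)$ outside $B_r^\ast$. The hypothesis follows all of these proposals at once.

Let $|\sigma|=n\geq1$. Let $J^\ast(\sigma)$ consist of those $r\in J(\sigma)$ for which there is no $t\leq n$ with $t<T_r$ and $[\sigma]\subseteq B^\ast_{r,m_r,t}$. For such $r$, the function $c_{r,m_r}$ has a constant rational value $c_r\geq2^{-r}$ on $[\sigma]$. For $\tau\succeq\sigma$ define
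\[
f(\tau)=\sup\left\{\frac{M_t(\tau)}{c_r\,\xi(\sigma)}\ \Big|\ r\in J^\ast(\sigma),\ t<T_r\right\}
\quad\text{and}\quad
S^\sigma(\tau)=\sup_E\sum_{\rho\in E}f(\rho),
\]
where $\sup\emptyset=0$ and $E$ ranges over the finite prefix-free sets of extensions of $\tau$. Give $S^\sigma$ the value $S^\sigma(\sigma)$ on the prefixes of $\sigma$, and the value 0 on strings incomparable with $\sigma$. Then $S^\sigma(\tau)\geq S^\sigma(\tau0)+S^\sigma(\tau1)$ for all $\tau$, and $S^\sigma$ is left-c.e.\ by an oracle-free program which $A$ can find from $\sigma$.

\begin{lem}\label{upper}
We have $S^\sigma\leq\eta^\sigma$, where $\eta^\sigma$ is the measure with density $1+\sum_{r\in J^\ast(\sigma)}2^{r+1}\mathbf{1}_{B_r^\ast}$ with respect to $\xi(\cdot\mid\sigma)$.
\end{lem}
\begin{proof}
Since $\eta^\sigma$ is additive, it suffices to show that $f\leq\eta^\sigma$. Let $\tau\succeq\sigma$, $r\in J^\ast(\sigma)$ and $t<T_r$. If $M_t(\tau)\leq c_r\xi(\tau)$, the corresponding term of $f(\tau)$ is at most $\xi(\tau\mid\sigma)$. Otherwise $r\leq|\tau|\leq t$ and $[\tau]\subseteq B_r^\ast$. In this case the term is at most $2^{r+1}\xi(\tau\mid\sigma)\leq\eta^\sigma(\tau)$, because $M\leq2\xi$ and $c_r\geq2^{-r}$.
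\end{proof}

So $S^\sigma$ is a semimeasure bounded by $N=2^{n+2}$. Its mass may exceed 1, so we have to trim it in order to obtain a sampler. By \cite{ZL} we can find a sampler $\Phi$ which prints each $\tau\succeq\sigma$ with probability $S^\sigma(\tau)/N$. Enumerate the open set $\{Y\mid\Phi(Y)\succeq\sigma\}$ as a disjoint union of cylinders $[y_0],[y_1],\dots$, and place consecutive intervals of lengths $N2^{-|y_0|},N2^{-|y_1|},\dots$ on the real line, starting at 0.

Let $\LL^\ast(\sigma)$ be an index of the following sampler. It draws $x\in[0,1]$ uniformly, waits until $x$ is seen to lie in the interior of some interval, say the one of $y_i$, and then runs $\Phi$ on $y_i$ followed by fresh coin tosses. If $x$ ranged over all of $[0,\infty)$ with Lebesgue measure, the law of the infinite outputs would be $\bar S^\sigma$. Hence
\begin{equation}\label{trim}
\|\bar P_{\LL^\ast(\sigma)}-\bar S^\sigma\|\leq\max\{0,S^\sigma(\sigma)-1\}\leq\eta^\sigma(2^\omega)-1.
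\end{equation}

\begin{lem}\label{mass}
For $\bar M$-almost every $X$, as $\sigma$ runs through the prefixes of $X$, we have $\eta^\sigma(2^\omega)\to1$ and $\liminf\bar S^\sigma(2^\omega)\geq1$.
\end{lem}
\begin{proof}
Recall that $\bar M\ll\xi$. By \eqref{small} we may assume that $H=\{r\mid X\in B_r^\ast\}$ is finite. Each $r\in H$ is excluded from $J^\ast(\sigma)$ for all long $\sigma\prec X$. For these $\sigma$, the number $\eta^\sigma(2^\omega)-1$ is at most the $\xi$-average over $[\sigma]$ of
\[
g_H=\sum_{r\notin H}2^{r+1}\mathbf{1}_{B^\ast_r}.
\]
This function is integrable by \eqref{small}, and $g_H(X)=0$. The first statement follows from L\'evy's theorem, applied simultaneously to the countably many finite sets $H$.

Let $v=(d\bar M/d\xi)(X)$. We may assume that $v>0$ and, by \eqref{density}, that both $M/\xi$ and $\bar M/\xi$ tend to $v$ along $X$. Let $r\notin H$ be permanent. For all $\sigma\prec X$ of length at least $m_r$ we have $r\in J^\ast(\sigma)$, and $c_r=c_{r,m_r}(X)$ does not depend on $\sigma$. Then $S^\sigma(\tau)\geq M(\tau)/(c_r\xi(\sigma))$ for all $\tau\succeq\sigma$, so
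\[
\bar S^\sigma(2^\omega)\geq\frac{\bar M(\sigma)}{c_r\,\xi(\sigma)}\longrightarrow\frac{v}{c_r}.
\]
The number $c_r$ is bounded by \eqref{climit}, which tends to $v$ as $r\to\infty$. Since there are infinitely many permanent $r$, the second statement follows.
\end{proof}

The measures $\bar S^\sigma$ and $\xi(\cdot\mid\sigma)$ both lie below $\eta^\sigma$. By Lemma \ref{mass}, the masses of all three tend to 1 along $\bar M$-almost every $X$. Together with \eqref{trim}, this gives
\[
\|\bar P_{\LL^\ast(X\restr_n)}-\xi(\cdot\mid X\restr_n)\|\to0\quad\text{for $\bar M$-almost every $X$.}
\]
Every sampler satisfies $\bar P\ll\bar M\ll\xi$, so by \eqref{merge} the learner $\LL^\ast$ simulates it. This completes the proof of Theorem \ref{low}.

\section{Concluding remarks and open questions}
The contrast between Theorems \ref{low} and \ref{ml} can be stated in terms of levels of randomness. Let $\mu$ be a total forecaster. The deficiency bound in Section \ref{learnA} used only that $\xi/\mu$ is bounded along $X$, and that $X$ lies in finitely many of the sets $B_r$. Both conditions hold when $X$ is \ml $\mu$-random relative to $A$, because $\xi\leq_T A$ and the sets $B_r$ are uniformly $\Sigma^0_1(A)$ with $\mu(B_r)=O(4^{-r})$. So BD-learning of the computable measures needs a high oracle on 1-random data, while a low oracle suffices on 2-random data.

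We have characterized the oracles for simulation and for almost sure BD-learning of forecasters only among the c.e.\ sets. In general these classes contain all almost everywhere dominating sets and some low sets, and they omit some high sets. We do not know whether they have a concrete description, or whether they coincide. It also remains to be determined whether a non-high oracle can keep the deficiency bounded almost surely when it is measured by the uniform tests of \cite{BFMS}, which may use the hypothesis itself as an oracle.

\begin{thebibliography}{99}
\bibitem{AB} L.~Adleman and M.~Blum. Inductive inference and unsolvability. \emph{J. Symbolic Logic} 56 (1991), 891--900.
\bibitem{BFS} G.~Barmpalias, N.~Fang and F.~Stephan. Equivalences between learning of data and probability distributions, and their applications. \emph{Inform. and Comput.} 262 (2018). arXiv:1801.02566.
\bibitem{BS} G.~Barmpalias and F.~Stephan. Algorithmic learning of probability distributions from random data in the limit. arXiv:1710.11303, 2017.
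\bibitem{BFMS} L.~Bienvenu, S.~Figueira, B.~Monin and A.~Shen. Algorithmic identification of probabilities is hard. \emph{J. Comput. System Sci.} 95 (2018). arXiv:1405.5139.
\bibitem{BKLS} S.~Binns, B.~Kjos-Hanssen, M.~Lerman and R.~Solomon. On a conjecture of Dobrinen and Simpson concerning almost everywhere domination. \emph{J. Symbolic Logic} 71 (2006). arXiv:1408.2282.
\bibitem{BD} D.~Blackwell and L.~Dubins. Merging of opinions with increasing information. \emph{Ann. Math. Statist.} 33 (1962), 882--886.
\bibitem{CS} J.~Case and C.~Smith. Comparison of identification criteria for machine inductive inference. \emph{Theoret. Comput. Sci.} 25 (1983), 193--220.
\bibitem{Dawid} A.~P.~Dawid. Statistical theory: the prequential approach. \emph{J. Roy. Statist. Soc. Ser. A} 147 (1984), 278--292.
\bibitem{DS} N.~Dobrinen and S.~Simpson. Almost everywhere domination. \emph{J. Symbolic Logic} 69 (2004), 914--922.
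\bibitem{DH} R.~Downey and D.~Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.
\bibitem{Fortnow} L.~Fortnow, W.~Gasarch, S.~Jain, E.~Kinber, M.~Kummer, S.~Kurtz, M.~Pleszkoch, T.~Slaman, R.~Solovay and F.~Stephan. Extremes in the degrees of inferability. \emph{Ann. Pure Appl. Logic} 66 (1994), 231--276.
\bibitem{Gold} E.~M.~Gold. Language identification in the limit. \emph{Information and Control} 10 (1967), 447--474.
\bibitem{JS} C.~Jockusch and R.~Soare. $\Pi^0_1$ classes and degrees of theories. \emph{Trans. Amer. Math. Soc.} 173 (1972), 33--56.
\bibitem{KLS} Yu.~Kabanov, R.~Liptser and A.~Shiryaev. On the question of absolute continuity and singularity of probability measures. \emph{Math. USSR-Sb.} 33 (1977), 203--221.
\bibitem{KH} B.~Kjos-Hanssen. Low for random reals and positive-measure domination. \emph{Proc. Amer. Math. Soc.} 135 (2007), 3703--3709.
\bibitem{KMS} B.~Kjos-Hanssen, J.~Miller and R.~Solomon. Lowness notions, measure and domination. \emph{J. London Math. Soc.} 85 (2012). arXiv:1408.2898.
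\bibitem{KS} M.~Kummer and F.~Stephan. On the structure of degrees of inferability. \emph{J. Comput. System Sci.} 52 (1996), 214--238.
\bibitem{Martin} D.~A.~Martin. Classes of recursively enumerable sets and degrees of unsolvability. \emph{Z. Math. Logik Grundlagen Math.} 12 (1966), 295--310.
\bibitem{Sol} R.~Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. \emph{IEEE Trans. Inform. Theory} 24 (1978), 422--432.
\bibitem{VC} P.~Vit\'anyi and N.~Chater. Identification of probabilities. \emph{J. Math. Psych.} 76 (2017), 13--24.
\bibitem{Vovk} V.~Vovk. On a randomness criterion. \emph{Soviet Math. Dokl.} 35 (1987), 656--660.
\bibitem{ZL} A.~Zvonkin and L.~Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. \emph{Russian Math. Surveys} 25:6 (1970), 83--124.
\end{thebibliography}
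\end{document}
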